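# More Unlabeled Data, More Rounds: Sharp Limits on Progressive Estimation under Label Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient inference under label shift is usually reached progressively. A guess of the density ratio determines a few predictions, their averages over the unlabeled sample improve the guess, and the step is repeated. For a fixed population, two rounds suffice. We determine how many rounds are needed uniformly over populations when the unlabeled sample size $m$ can far exceed the labeled sample size $n$.

We consider finite label and feature alphabets of size $n^{o(1)}$ and bounded density ratios that are estimable with relative standard error at most $\nu^{-1/2}$. Each source cell is either impossible or has expected count at least $\nu$. A round may return any sum over the unlabeled sample that fits in $n^{o(1)}$ bits. For $m=n^\gamma$ and $\nu=n^{a+o(1)}$, with $\gamma\ge1$ and $0<a\le1$, the critical number of rounds is
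$$t^*=\frac{2(\gamma-1)}a+\min_{j=0,1,\dots}\Big\{j+\frac{2^{1-j}}a\Big\}-1 .$$
With more than $t^*$ rounds, the estimator of Lee, Ma and Zhao with an upper-confidence update is uniformly efficient. With fewer, there are alphabets on which no procedure is, and we find the exact exponent of the excess length of confidence intervals. Even for $a=1$, $T$ rounds stop being enough at $m\approx n^{(T+1)/2}$. Letting $m$ grow faster, we exhibit models that need order $(\log m/\log\log m)^{1/2}$ rounds.

**Keywords:** distribution shift, efficient estimation, label shift, lower bound, prediction-powered inference.

## 1. Introduction

Labels are often expensive while unlabeled records are nearly free. A health system may have a few thousand reviewed charts and many millions of unreviewed ones. An imaging instrument may record far more objects than experts will ever classify. One reason to use the whole unlabeled sample is to measure classes that are very rare in the target population.

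Prediction-powered inference (Angelopoulos et al., 2023) does this by averaging predictions over the unlabeled records and correcting the result with the labeled ones. Under label shift, the best prediction depends on the ratio $\rho$ of the target and source label probabilities. Lipton, Wang and Smola (2018) estimated $\rho$ from one set of averages. Tian, Zhang and Zhao (2023) used predictions that depend on $\rho$, together with a fixed-point iteration. Lee, Ma and Zhao (2025a) obtained the efficient influence function, and Li, Han and Ma (2026) studied confidence regions for $\rho$.

Our starting point is Lee, Ma and Zhao (2025b), henceforth LMZ. They start from an arbitrary guess of $\rho$, compute a consistent estimate, and repeat the same computation to reach efficiency. Their main algorithm consults the unlabeled sample twice, and a refined version does so three times. Their theory holds the population fixed, and the works above give no lower bound on the number of such rounds.

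This paper asks how far the progressive strategy can be improved when some classes may become rare. We allow any starting guess, any update rule and any predictions. We keep only the architecture: in each round, the unlabeled records are seen through a sum of limited precision. This is also what secure aggregation provides when each record is held by a different party (Bonawitz et al., 2017; Chen et al., 2022).

We prove matching upper and lower bounds for finite alphabets, under the three conditions listed in Section 4. The required number of rounds grows linearly in $\log(m/n)$. The cause is the labeled sample. A frequent class whose feature distribution is known to relative accuracy $n^{-1/2}$ adds an error to every cell that it can occupy, and no amount of unlabeled data removes that error. The analyst must first learn which cells avoid the frequent classes. Those cells reveal a rarer group of classes, which obscures a still rarer one, and so on. The lower bound shows that this sequence cannot be shortened, even with a number of sums per round that is exponential in the number of classes per group.

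Iteration counts have been studied for $k$-step and reweighted estimators (Robinson, 1988; Jiang, Luan and Wang, 2007; Cheng, 2010). Those results concern specified algorithms. Doubly logarithmic round counts are familiar from adaptive sparse recovery (Indyk, Price and Woodruff, 2011; Price and Woodruff, 2013) and batched bandits (Perchet et al., 2016). Such a count appears here when $m=n$, and our main subject is the much larger count when $m\gg n$. Acharya et al. (2022) study the value of interaction when each record is constrained separately.

Our proof borrows round elimination from communication complexity (Miltersen et al., 1998) and the two-point argument for interval length from Low (1997). The new ingredient is a lemma showing that uncertainty left by the labeled sample masks an arbitrary sum over the unlabeled sample.

Section 2 reviews the estimator and defines the class of procedures. Section 3 gives the method, and Section 4 states both bounds. Section 5 comments on continuous labels, and Section 6 concludes. All proofs are in the Supplementary Material.

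## 2. Review: Label Shift and the Efficient Influence Function

Let $Y\in\{1,\dots,K\}$, let $X$ take values in a finite set $\mathcal X$, and put $J=K|\mathcal X|$. The source population has probability table $p(k,x)$, with label probabilities $p_k$. Under label shift, the target table is $\rho_kp(k,x)$, so the target feature distribution is
$$q(x)=\sum_k\rho_kp(k,x).$$
Feature values of probability zero are ignored.

There are $n$ labeled source records and, independently, $m\ge n$ unlabeled target records. Their empirical distributions are $\hat p$ and $\hat q$. Write $N=n+m$ and $R=m/n$, and denote expectations by $p[f]$, $q[g]$, and so on. The parameter is $\theta=\sum_k\rho_kp_ks_k$, the target mean of a known nonconstant function $s$ of the label.

Call $b:\mathcal X\to\mathbb R$ *unbiased* if $\sum_xp(k,x)\{b(x)-s_k\}=0$ for every $k$. The efficiency bound of LMZ, on the scale of the variance of an estimator, is
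$$V=\min_{b\ \mathrm{unbiased}}\Big\{\frac1np[\rho^2(s-b)^2]+\frac1mq[(b-\theta)^2]\Big\}.\tag{1}$$
If $b^*$ is the minimizer, the sample average of their efficient influence function is
$$L^*=\hat q[b^*]+\hat p[\rho(s-b^*)]-\theta .$$

### 2.1. The Progressive Procedure

For a positive guess $r$ of $\rho$, define
$$w_k(r)=\frac{r_k^2}n+\frac{r_k}m,\qquad U_r(x)=\sum_kw_k(r)p(k,x),\qquad \|b\|_r^2=\sum_xU_r(x)b(x)^2,$$
$$\mathcal I(r)=\sum_x\frac{p(\cdot,x)p(\cdot,x)^{\mathrm T}}{U_r(x)},\qquad b_r^{(k)}(x)=\frac{\{\mathcal I(r)^{-1}p(\cdot,x)\}_k}{U_r(x)},\qquad \sigma_k^2(r)=\{\mathcal I(r)^{-1}\}_{kk}.$$
By least squares, $b^{(k)}_r$ attains the minimum in
$$\sigma_k^2(r)=\min\Big\{\|b\|_r^2:\ \sum_xp(l,x)b(x)=1\{l=k\}\text{ for all }l\Big\}.\tag{2}$$
On unbiased functions, the objective in (1) differs from $\|b\|_\rho^2$ by a constant. Hence $b^*=\sum_kp_ks_kb_\rho^{(k)}$, which is the form given by LMZ.

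A hat on these quantities means that $p$ is replaced by $\hat p$, and $\|\cdot\|_{r,n}$ denotes the corresponding norm. With the empirical conditional distribution as the prediction model, one round of LMZ maps the guess $r$ to the estimates
$$\hat\rho_k=\hat q[\hat b_r^{(k)}],\qquad k=1,\dots,K.\tag{3}$$

### 2.2. The Question and Our Contributions

The following definition includes any finite-precision implementation of (3).

**Definition 1.** A *$T$-round, $B$-bit procedure* has unrestricted access to the labeled sample and to independent randomness. In each of $T$ rounds, it uses these and the earlier answers to choose an abelian group $\mathbb G$ of order at most $2^B$ and maps $f_1,\dots,f_m:\mathcal X\to\mathbb G$. It is then told $\sum_if_i(X_i)$, where $X_1,\dots,X_m$ are the unlabeled records. It finally reports an estimator or an interval.

The same records may be reused in every round. Because the maps may depend on $i$, the definition also covers sample splitting, subsampling and hashing.

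Both of our bounds are expressed through
$$\Gamma_T(\nu)=R^2\min_{0\le j\le T}\ n^{2^{1-j}}\nu^{\,j-T-1},\qquad \nu\ge1.\tag{4}$$
Equivalently, $\Gamma_t(\nu)=R^2u_t^2/\nu$, where
$$u_0=n,\qquad u_{t+1}=\min\{u_t/\sqrt\nu,\ \sqrt{u_t}\}.\tag{5}$$
Indeed, both maps in (5) are increasing, and their smallest compositions take all square roots first. It follows that
$$\Gamma_{t+1}(\nu)=\min\big\{\Gamma_t(\nu)/\nu,\ R\sqrt{\Gamma_t(\nu)/\nu}\big\}.\tag{6}$$

## 3. Proposed Methodology

We retain the step (3) and change only how the next guess is formed. For a rare class, $\hat\rho_k$ may be negative or far too small. We therefore use an upper confidence limit, which keeps the guess above the truth.

**Algorithm 1.** *Input:* the number of rounds $T$, a bound $\bar\rho$ on the ratio, and $A=(J\log n)^{1/2}$.

1. Set $r_k=\bar\rho$ for all $k$.
2. For $t=1,\dots,T$, compute $\hat\rho$ by (3). If $t<T$, replace each $r_k$ by
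$$\min\{r_k,\ \hat\rho_k+2A\hat\sigma_k(r)\}.$$
3. With the last $r$ and $\hat\rho$, put $\hat b=\sum_k\hat p_ks_k\hat b_r^{(k)}$ and report
$$\hat\theta=\sum_k\hat p_ks_k\hat\rho_k,\qquad \hat V=\frac1n\hat p[r^2(s-\hat b)^2]+\frac1m\hat p[r(\hat b-\hat\theta)^2].$$

If an operation is undefined, the output is arbitrary.

**Remark 1.** Step 2 needs only the averages of the probability vector $\zeta_k(x)=w_k(r)\hat p(k,x)/\hat U_r(x)$. We round it to a probability vector with entries in $N^{-6}\mathbb Z$, moving each entry by at most $N^{-6}$. Algorithm 1 is then a $T$-round procedure with $B=7K\log_2N$. The results below include this rounding.

## 4. Asymptotic Theory

Fix $\bar\rho\ge2$. For given $K,\mathcal X,n,m$, let $\mathcal M(\nu)$ be the set of label shift laws that satisfy the following conditions.

- **(A1)** $0<\rho_k\le\bar\rho$ for all $k$.
- **(A2)** $\mathcal I(\rho)$ is invertible, and $\sigma_k(\rho)\le\rho_k/\sqrt\nu$ for all $k$.
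- **(A3)** For all $k$ and $x$, either $p(k,x)=0$ or $np(k,x)\ge\nu$.

By (A2), the oracle estimator of each $\rho_k$ has relative standard error at most $\nu^{-1/2}$. By (A3), the empirical table is accurate in ratio when $\nu$ is large, so no external prediction model is needed. Necessarily $\nu\le n$.

We call an estimator *uniformly efficient* if $(\hat\theta-\theta)/\sqrt V\to N(0,1)$ in distribution along every sequence of laws in $\mathcal M(\nu)$ and nonconstant functions $s$.

### 4.1. Properties of the Estimator in Section 3

**Theorem 1.** *Let $n\to\infty$ with $A^6/\nu\to0$, and put $\bar\nu=\nu/\{256(1+\bar\rho)^2A^2\}$. The quantities $m,K,\mathcal X,T$ may vary with $n$. Uniformly over $\mathcal M(\nu)$ and $s$, Algorithm 1 has the following properties.*

*(i) With probability tending to one,*
$$|\hat\theta-\theta|\le2A\hat V^{1/2}\qquad\text{and}\qquad \hat V\le C\max\{1,\Gamma_T(\bar\nu)\}V,$$
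*where $C$ depends only on $\bar\rho$.*

*(ii) If $A^4\Gamma_T(\bar\nu)\to0$, then $\hat\theta-\theta=L^*+o_p(\sqrt V)$, the estimator is uniformly efficient, and $\hat V/V\to1$ in probability.*

### 4.2. A Lower Bound for All Procedures

Write $\mathrm{TV}$ for total variation distance. The next lemma considers cells that are divided into many groups, all but one of which have uncertain probabilities. It says that a short sum cannot detect a weak signal in the remaining group, unless it was designed for that group.

**Lemma 1.** *Let a finite set $\mathcal C$ be partitioned into $\mathcal C_1,\dots,\mathcal C_M$. Let finitely many indices $i$ carry cells $x_i\in\mathcal C$ and elements $h_i$ of a finite abelian group $\mathbb G$. Fix $0<\alpha\le\Delta<1$. There are numbers $e_y\ge0$, depending only on these objects, such that*
$$M^{-1}\sum_ye_y\le(2\log|\mathbb G|/M)^{1/2}$$
*and the following holds for every $y$.*

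*For $x\notin\mathcal C_y$, let $\pi_x=\pi_x^0+\Delta\xi_x$, where the $\xi_x$ are independent and uniform on $[0,1]$, and are independent of the possibly random $\pi_x^0\in[0,1-\Delta]$. For $x\in\mathcal C_y$, let $\pi_x\in[0,\alpha]$ be possibly random. Given $\pi$, let the $\beta_i$ be independent Bernoulli$(\pi_{x_i})$ variables. Put*
$$Z=\sum_{x_i\notin\mathcal C_y}\beta_ih_i,\qquad Z'=\sum_{x_i\in\mathcal C_y}\beta_ih_i,\qquad \psi(g)=\mathrm{TV}(Z+g,Z).$$
*Then $\mathrm E\,\psi(Z')\le e_y+|\mathcal C|\alpha/\Delta$.*

**Theorem 2.** *Let $T,D$ be positive integers and let $B\ge1$, with $2^D\ge200T^3B$. Take*
$$K=2TD+2,\qquad |\mathcal X|=(K-1)2^{TD+1}+1 .$$
*Suppose that $n\le m$, $1\le\nu\le n/J^4$, and*
$$\Xi:=J^{-7T-15}\,\Gamma_T(\nu)\ge1 .$$
*There is a class indicator $s$ for which every $T$-round, $B$-bit procedure satisfies the following.*

*(i) If its interval has coverage at least $0.9$ throughout $\mathcal M(\nu)$, then under some law in $\mathcal M(\nu)$ its squared length is at least $\Xi V$ with probability at least $1/2$.*

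*(ii) Under some law in $\mathcal M(\nu)$, its estimator satisfies*
$$|\hat\theta-\theta|\ge\tfrac1{10}\{\min(\Xi,\nu)V\}^{1/2}$$
*with probability at least $1/3$.*

The theorem allows $B$ to be exponential in $K/T$, whereas Algorithm 1 uses only $K$ sums per round. It also remains true if the analyst is given a prediction model with relative error at most $\nu^{-1/2}$ in every cell. The table $p^0$ in the proof provides such a model for all the laws used there.

### 4.3. The Number of Rounds

For fixed $\gamma\ge1$ and $0<a\le1$, define
$$t^*=\frac{2(\gamma-1)}a+\min_{j=0,1,\dots}\Big\{j+\frac{2^{1-j}}a\Big\}-1,$$
$$E_T=2(\gamma-1)+\min_{0\le j\le T}\{2^{1-j}-a(T+1-j)\}.$$

**Corollary 1.** *Let $m=\lceil n^\gamma\rceil$, and let $T$ be fixed.*

*(i) Suppose $J=n^{o(1)}$ and $\nu=n^{a+o(1)}$. If $T>t^*$, Algorithm 1 is uniformly efficient. For every $T$, it gives an interval with coverage tending to one and, with probability tending to one, squared length at most $n^{\max(E_T,0)+o(1)}V$.*

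*(ii) Suppose $T<t^*$ and $(\log n)^2\le B=n^{o(1)}$. There are alphabets with $K=O(\log B)$ and $J=n^{o(1)}$, and a choice $\nu=n^{a+o(1)}$, for which no $T$-round, $B$-bit estimator is uniformly efficient. Moreover, $E_T>0$, and Theorem 2(i) holds with $\Xi=n^{E_T+o(1)}$.*

When $a=1$, every ratio is estimable at essentially the parametric rate $n^{-1/2}$ in relative error. Even then $t^*=2\gamma-1$. Two rounds reach their limit at $m\approx n^{3/2}$, three rounds at $m\approx n^2$, and $T$ rounds at $m\approx n^{(T+1)/2}$.

**Remark 2.** The bandwidth condition (B3) of LMZ implies $N=o(n^{3/2})$. They impose it to control smoothing under a fixed law. Corollary 1 shows that the same exponent is, for a different reason, a barrier to uniform efficiency for all two-round procedures. It does not contradict their fixed-law conclusion.

The number of rounds can also be far more than doubly logarithmic in the sample size.

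**Corollary 2.** *Fix $c_0\ge2$ and let $B=(\log N)^{c_0}$. There are sequences of sample sizes and alphabets, with $\nu=\sqrt n$, and integers*
$$T\asymp(\log N/\log\log N)^{1/2},$$
*such that no $T$-round, $B$-bit estimator is uniformly efficient. Algorithm 1 with $6T$ rounds is uniformly efficient on the same models and stays within $B$ bits per round.*

## 5. Discussion on Continuous $Y$

Our results address the discrete setting in Section 5 of LMZ. For continuous labels, the matrix $\mathcal I(r)$ becomes an integral operator. Under their square integrability condition this operator is compact, so it cannot have the bounded inverse asserted in their Lemma 1 on an infinite-dimensional space. We do not use that lemma. A continuous version of our results would need a replacement for (A2) that accounts for ill-posedness, and we do not claim one.

## 6. Conclusion

On the models considered here, a guarded form of the LMZ iteration uses the smallest possible number of rounds, except possibly when $t^*$ is an integer. That number increases with the size of the unlabeled sample, and neither a better update nor many more predictions can reduce it.

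The lower bound is a worst-case statement about analysts who see short sums. It does not apply to an analyst who holds all the records, and it needs growing alphabets, since otherwise one round could return the whole histogram. The upper bound uses (A3) and a finite feature set. Extending it to general features with an external prediction model remains open.

## Supplementary Material

### S.1. Proof of Theorem 1

Constants $C$ depend only on $\bar\rho$. Put $\epsilon=A/\sqrt\nu$, which we may assume is small. Abbreviate $\sigma_k=\sigma_k(\rho)$, $b^{(k)}=b_\rho^{(k)}$ and $\|\cdot\|=\|\cdot\|_\rho$. We ignore rounding until Step 6.

**Step 1: one event for all rounds.** Let $\mathcal E$ be the event
$$n\sum_{p(k,x)>0}\frac{\{\hat p(k,x)-p(k,x)\}^2}{p(k,x)}+m\sum_x\frac{\{\hat q(x)-q(x)\}^2}{q(x)}\le A^2 .$$
The left side has mean at most $2J$, so $\Pr(\mathcal E^c)\le2/\log n$. We work on $\mathcal E$.

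By (A3), $|\hat p(k,x)-p(k,x)|\le\epsilon p(k,x)$ in every cell. By the Cauchy–Schwarz inequality, simultaneously for all $f$ and $g$,
$$\big|(\hat p-p)[f]+(\hat q-q)[g]\big|\le A\big(p[f^2]/n+q[g^2]/m\big)^{1/2}.\tag{S.1}$$

**Step 2: the empirical constraints.** Define the matrix $H_{kl}=\sum_x(\hat p-p)(l,x)b^{(k)}(x)$. Apply (S.1) to $f(l,x)=\operatorname{sign}(H_{kl})\rho_lb^{(k)}(x)$. This gives $\sum_l|H_{kl}|\rho_l\le A\sigma_k$, and hence, by (A2),
$$\sum_l|H_{kl}|\sigma_l\le\epsilon\sigma_k.$$
A Neumann series shows that $I+H$ is invertible and that
$$\tilde b^{(k)}=\sum_l\{(I+H)^{-1}\}_{kl}\,b^{(l)}\qquad\text{satisfies}\qquad\|\tilde b^{(k)}\|\le\frac{\sigma_k}{1-\epsilon}.$$
The function $\tilde b^{(k)}$ meets the constraints in (2) with $\hat p$ in place of $p$. Therefore $\hat p$ has rank $K$, and
$$\hat\sigma_k(\rho)\le2\sigma_k.\tag{S.2}$$

**Step 3: the guesses.** Suppose that $\rho\le r\le\bar\rho$ coordinatewise, and put $\kappa=\max_kw_k(r)/w_k(\rho)$. For $b=\hat b_r^{(k)}$, we have $\hat p[\rho b]=\rho_k$ and $q[b]=p[\rho b]$. Thus (S.1) gives
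$$|\hat\rho_k-\rho_k|=\big|(\hat q-q)[b]-(\hat p-p)[\rho b]\big|\le A\|b\|\le\frac{A\hat\sigma_k(r)}{\sqrt{1-\epsilon}}.\tag{S.3}$$
By (2) and (S.2), $\hat\sigma_k(r)\le2\sqrt\kappa\,\sigma_k$. The updated guess $r'$ therefore satisfies
$$\rho_k\le r_k'\le\min\{r_k,(1+\delta)\rho_k\},\qquad\delta=8\epsilon\sqrt\kappa .$$

We bound its weight ratio $\kappa'$ in two ways. Directly, $\kappa'\le(1+\delta)^2$. Also,
$$w_k(r')-w_k(\rho)\le\delta\rho_k(2\bar\rho/n+1/m)\qquad\text{and}\qquad w_k(\rho)\ge\rho_k/m,$$
so $\kappa'\le1+(1+2\bar\rho)R\delta$. Treating $\delta\le1$ and $\delta>1$ separately yields
$$\kappa'\le\max\Big[4,\ \min\big\{\kappa/\bar\nu,\ R\sqrt{\kappa/\bar\nu}\big\}\Big].\tag{S.4}$$

The Cauchy–Schwarz inequality applied to the constraint $l=k$ in (2) gives $\sigma_k^2\ge w_k(\rho)/p_k\ge\rho_k/m$. By (A2),
$$\rho_k\ge\nu/m,\qquad w_k(\rho)\ge\nu/m^2 .$$
Let $\kappa_t$ be the weight ratio of the guess used in round $t$. Then
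$$\kappa_1\le(\bar\rho^2+\bar\rho)R^2n/\nu\le\Gamma_1(\bar\nu).$$
The sequence $\kappa_t$ is nonincreasing. Hence (6) and (S.4) give, by induction,
$$\kappa_t\le\max\{4,\Gamma_t(\bar\nu)\}.\tag{S.5}$$

**Step 4: part (i).** Now let $r$ be the last guess and $\kappa=\kappa_T$. Adding a constant to $s$ adds the same constant to $\theta,b^*,\hat b,\hat\theta$ and leaves $V,\hat V$ unchanged. We may thus assume $\theta=0$. Define
$$F(b)=\frac{p[\rho^2(s-b)^2]}n+\frac{p[\rho b^2]}m,\qquad \hat F_r(b)=\frac{\hat p[r^2(s-b)^2]}n+\frac{\hat p[rb^2]}m .$$
The function $\sqrt F$ is $1$-Lipschitz for $\|\cdot\|$, and $|\hat F_\rho-F|\le\epsilon F$.

If $b$ is unbiased under $\hat p$, then
$$\hat F_r(b)=\|b\|_{r,n}^2-\frac{\hat p[r^2s^2]}n=\hat p[w(r)(s-b)^2]+\frac{\hat p[rs^2]}m .$$
The first expression shows that $\hat b$ minimizes $\hat F_r$ among such functions. Since $r_k/\rho_k\le\kappa$, the second shows that $\hat F_\rho\le\hat F_r\le\kappa\hat F_\rho$ on them.

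Let $d_k=\sum_x\hat p(k,x)\{s_k-b^*(x)\}$. As in Step 2, (S.1) gives $\sum_k|d_k|\rho_k\le A\sqrt V$. Hence $b^*+\sum_kd_k\tilde b^{(k)}$ is unbiased under $\hat p$ and lies within $2\epsilon\sqrt V$ of $b^*$. Comparing $\hat b$ with this function, we obtain
$$(1-\epsilon)F(\hat b)\le\hat F_r(\hat b)\le\kappa(1+C\epsilon)V.\tag{S.6}$$

Put $L(b)=(\hat q-q)[b]+(\hat p-p)[\rho(s-b)]$. Then $L(b^*)=L^*$. Also $L(\hat b)=\hat\theta$, because $\hat p[\rho(s-\hat b)]=0$. By (S.1),
$$|\hat\theta|\le AF(\hat b)^{1/2},\qquad |\hat\theta-L^*|\le A\|\hat b-b^*\|.\tag{S.7}$$
Moreover,
$$\big|\hat V^{1/2}-\hat F_r(\hat b)^{1/2}\big|\le|\hat\theta|\sqrt{\bar\rho/m}\le C\epsilon\,\hat F_r(\hat b)^{1/2}.\tag{S.8}$$
Part (i) follows from (S.5)–(S.8).

**Step 5: part (ii).** Since $\Gamma_1(\bar\nu)\ge1$, eventually $T\ge2$. By (6), $\Gamma_T(\bar\nu)<1$ implies $\Gamma_T(\bar\nu)=\Gamma_{T-1}(\bar\nu)/\bar\nu$. The last update therefore has
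$$\delta^2\le\max\{4/\bar\nu,\ \Gamma_T(\bar\nu)\}.$$
The assumptions now give $A^2(\kappa-1+\epsilon)\to0$.

Let $d_k'=\sum_xp(k,x)\{s_k-\hat b(x)\}$ and $b'=\hat b+\sum_kd'_kb^{(k)}$. The function $b'$ is unbiased under $p$. By (S.1) and (A2), $\|b'-\hat b\|\le\epsilon F(\hat b)^{1/2}$. The Pythagorean identity for (1), together with (S.6), gives
$$V+\|b'-b^*\|^2=F(b')\le(1+\epsilon)^2F(\hat b)\le\kappa(1+C\epsilon)V .$$
Hence $A\|\hat b-b^*\|=o(\sqrt V)$ and $F(\hat b)/V\to1$. By (S.6)–(S.8), $\hat\theta=L^*+o_p(\sqrt V)$ and $\hat V/V\to1$ in probability.

It remains to prove normality. The variable $L^*$ is a sum of independent centered terms with total variance $V$. By (1) and (A3), whenever $p(k,x)>0$,
$$\rho_k|s_k-b^*(x)|/n\le\sqrt{V/\nu}.\tag{S.9}$$
The Lagrange condition for (1) is
$$\frac1n\sum_kp(k,x)\rho_k^2\{b^*(x)-s_k\}+\frac1mq(x)b^*(x)=\sum_k\alpha_kp(k,x)$$
for some numbers $\alpha_k$. Multiply by $b^{(k)}(x)$, sum over $x$, and apply the Cauchy–Schwarz inequality. This gives
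$$|\alpha_k|\le\sigma_k\sqrt V\le\rho_k\sqrt{V/\nu}.$$
Substituting this bound and (S.9) into the Lagrange condition yields $|b^*(x)|/m\le2\sqrt{V/\nu}$. Every summand of $L^*$ is thus uniformly $o(\sqrt V)$, and the Lindeberg theorem applies.

**Step 6: rounding.** We have $\hat{\mathcal I}(r)w(r)=(\hat p_k)_k$. Since the rounded $\zeta$ is still a probability vector, $\sum_k\hat p_k\hat\rho_k=1$ continues to hold. The reduction to $\theta=0$ is therefore unaffected.

Any $b$ in the span of $\zeta_1,\dots,\zeta_K$ has coefficient at most $\|b\|_{r,n}\hat\sigma_l(r)/w_l(r)$ in absolute value on $\zeta_l$. By Step 3, $\hat\sigma_l(r)\le CN$ and $1/w_l(r)\le N^2$. Also $K\le N$. Rounding thus changes $\hat q[b]$ by at most $CN^{-2}\|b\|_{r,n}$.

This change is absorbed by the gap between (S.3) and the width $2A\hat\sigma_k(r)$ used in the update. Since $\|\hat b\|_{r,n}^2\le(1+\bar\rho R)\hat F_r(\hat b)$, rounding changes $\hat\theta$ by at most $CN^{-3/2}\hat F_r(\hat b)^{1/2}$, which is negligible in Steps 4 and 5. ∎

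### S.2. Proof of Lemma 1

We first build a reference experiment that does not involve $y$. Take independent uniform variables $\xi_x$ for all $x\in\mathcal C$, and independent uniform variables $W_i$. Let $\mathcal A$ contain each index independently with probability $\Delta$. Define
$$S_y(\xi)=\sum_{i\in\mathcal A,\ x_i\in\mathcal C_y}1\{W_i\le\xi_{x_i}\}h_i,\qquad S_y=S_y(\xi),\qquad S=\sum_yS_y .$$
Given $\mathcal A$, the $S_y$ are independent. Their conditional mutual informations with $S$ therefore satisfy
$$\sum_yI(S;S_y\mid\mathcal A)\le\log|\mathbb G|.$$
Put
$$\phi_y(\mathcal A,g)=\mathrm{TV}(S-S_y+g,\ S\mid\mathcal A),\qquad e_y=2\,\mathrm E\,\phi_y(\mathcal A,S_y).$$
Pinsker's and Jensen's inequalities give the stated bound on the average of the $e_y$.

Fix $y$. For $x_i\notin\mathcal C_y$, realize $\beta_i$ as $1\{W_i\le\xi_{x_i}\}$ when $i\in\mathcal A$. Otherwise, draw it with success probability $\pi^0_{x_i}/(1-\Delta)$, using fresh randomness. Given $\mathcal A$, the sum $Z$ is then $S-S_y$ plus an independent variable. Hence
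$$\psi(g)\le\mathrm E\,\tilde\psi(\mathcal A,g),\qquad\text{where}\quad\tilde\psi(\mathcal A,g)=\mathrm{TV}(S-S_y+g,\ S-S_y\mid\mathcal A).$$
The function $\tilde\psi$ depends on $\mathcal A$ only through indices outside $\mathcal C_y$. Translation invariance and the triangle inequality give, for every $g_0\in\mathbb G$,
$$\tilde\psi(\mathcal A,g)\le\phi_y(\mathcal A,g_0)+\phi_y(\mathcal A,g_0+g).\tag{S.10}$$

Only the marginal law of $Z'$ matters, so we may treat $(\pi_x)_{x\in\mathcal C_y}$ as fixed. For $x_i\in\mathcal C_y$, realize $\beta_i$ as the indicator that $i\in\mathcal A$ and
$$W_i\in(\xi_{x_i},\ \xi_{x_i}+\pi_{x_i}/\Delta]\pmod1 .$$
These indicators have the required law and are independent of the part of $\mathcal A$ outside $\mathcal C_y$.

Let $\xi'_x=\xi_x+\pi_x/\Delta\pmod 1$. These variables are again independent and uniform. Unless one of the intervals wraps around, $S_y(\xi)+Z'=S_y(\xi')$. A wrap has probability at most $|\mathcal C|\alpha/\Delta$. Apply (S.10) with $g_0=S_y(\xi)$ and $g=Z'$, and take expectations. ∎

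### S.3. Proof of Theorem 2

The assumptions imply $J\ge10^5T$ and $|\mathcal X|\ge24$.

**Step 1: classes and cells.** Put $d=TD$, and divide $\{1,\dots,d\}$ into $T$ blocks of size $D$. There are $K-1$ *marked* classes:

- the pairs $(j,e)$ with $1\le j\le d$ and $e\in\{0,1\}$, where $(j,e)$ belongs to layer $t$ if $j$ is in block $t$;
- the class $\star=(0,1)$, which forms layer $T+1$.

Let $s$ be the indicator of $\star$. The remaining class is a filler, which always produces a special feature value $\varnothing$.

The other feature values form the set $\mathcal C$ of pairs $x=(z,\ell)$, where $z=(z_0,\dots,z_d)\in\{0,1\}^{d+1}$ and $\ell$ is a marked class. The class $k=(j,e)$ is *compatible* with $x$ if $z_j=e$. In that case put $c_k(x)=1+1\{\ell=k\}$.

**Step 2: scales.** Let $\lambda_0=J\nu$ and $\lambda_1=m/J^3$. For $t\ge1$, define
$$n_t=\max\{\lambda_0,\ \lambda_t/R\},\qquad\tau_t=\frac1{J\sqrt{n_t}},\qquad\lambda_{t+1}=\frac{\lambda_t\tau_t}{J^2}.$$
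Then $n_t\le n/J^3$. The sequence $J^6\lambda_{t+1}/R$, $t\ge0$, obeys the recursion (5) with $J^7\nu$ in place of $\nu$, and it starts from $J^3n\ge n$. Hence
$$\lambda_{T+1}^2\ge J^{-5}\nu\,\Gamma_T(J^7\nu)\ge J^3\nu\,\Xi.\tag{S.11}$$
In particular, $\lambda_{T+1}\ge\sqrt{\lambda_0}$, and so $\lambda_1\ge\dots\ge\lambda_T\ge\lambda_0$.

**Step 3: the laws.** The laws are indexed by $\omega\in\{0,1\}^d$, $v\in\{0,1\}$, and numbers $\xi_{k,x}\in[0,1]$. For a class $k$ in layer $t$, set
$$p(k,x)=\frac{n_t}n\{c_k(x)+\tau_t\xi_{k,x}\}$$
if $k$ is compatible with $x$, and set $p(k,x)=0$ otherwise.

Call the classes $(j,1-\omega_j)$, $1\le j\le d$, *active*. Call $\star$ active if $v=1$. For $k$ in layer $t$, put
$$\mu_k=\lambda_0+\lambda_t1\{k\text{ is active}\},\qquad\rho_k=\frac{\mu_k}{Rn_t}.$$
Thus
$$q(x)=\frac1m\sum_{k\text{ compatible with }x}\mu_k\{c_k(x)+\tau_{t(k)}\xi_{k,x}\},\tag{S.12}$$
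where $t(k)$ is the layer of $k$. The filler receives the remaining mass, which is at least $1/2$ in both populations. All ratios are at most $2$, and (A1) and (A3) hold.

To check (A2) for a marked class $k$, choose a string $z$ as follows.

- If $k=(j,\omega_j)$, take $z=(0,\omega)$.
- If $k=(j,1-\omega_j)$, take the same string with bit $j$ flipped.
- If $k=\star$, take $z=(1,\omega)$.

Let $\mathcal S$ be the set of classes compatible with $z$. It contains $k$, and $\mu_l\le\mu_k$ for all $l\in\mathcal S$.

On the cells $(z,\ell)$ with $\ell\in\mathcal S$, the matrix with entries $c_l(x)+\tau_{t(l)}\xi_{l,x}$ equals $I+\mathbf 1\mathbf 1^{\mathrm T}$ plus a matrix of norm at most $K/J\le1/2$. Its inverse has norm at most $2$. There is therefore a function $b$, supported on these cells, that meets the constraints in (2) and has $\sum_xb(x)^2\le4n^2/n_{t(k)}^2$. Since $p(l,x)\le3n_{t(l)}/n$,
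$$\frac{\sigma_k^2(\rho)}{\rho_k^2}\le\frac{12}{\mu_k^2}\sum_{l\in\mathcal S}\Big(\frac{\mu_l^2}{n_{t(l)}}+\mu_l\Big)\le\frac{24K}{\lambda_0}\le\frac1\nu .$$
For the filler, a function supported on $\varnothing$ gives the bound $4/n\le1/\nu$. These functions also show that $p$ has rank $K$. All the laws thus belong to $\mathcal M(\nu)$.

**Step 4: separation.** Let $c_\star=\sum_xc_\star(x)$, where the sum is over compatible cells. Then
$$\frac{c_\star\mu_\star}m\le\theta\le\frac{c_\star\mu_\star(1+\tau_{T+1})}m .$$
We have $\lambda_0\tau_{T+1}\le\sqrt{\lambda_0}/J\le\lambda_{T+1}/2$. Hence the sets of values of $\theta$ for $v=0$ and $v=1$ are separated by at least
$$G=\frac{c_\star\lambda_{T+1}}{2m}.$$
Using the unbiased function $p_\star b_\rho^{(\star)}$ in (1) gives $V\le p_\star^2\sigma_\star^2(\rho)\le\theta^2/\nu$. With (S.11), this yields
$$\sqrt V\le\frac G{\sqrt\Xi}\quad(v=0),\qquad\qquad \sqrt V\le\frac G{\sqrt\Xi}+\frac{4G}{\sqrt\nu}\quad(v=1).\tag{S.13}$$

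Now draw $\omega$ uniformly, and draw the $\xi_{k,x}$ independently and uniformly. We will show that the output laws of any procedure under $v=0$ and $v=1$ are within $1/4$ in total variation.

**Step 5: simplifying the experiment.** Let $p^0$ be the source table with $\xi=0$. Each marked entry contributes at most $1/(nJ^2)$ to $\chi^2(p,p^0)$. By the Cauchy–Schwarz inequality, the filler contributes at most $1/(nJ)$. Hence $\chi^2(p,p^0)\le2/(nJ)$.

By Pinsker's inequality, we may replace the labeled sample by an independent sample from $p^0$, at a cost of $J^{-1/2}$ under each value of $v$. From now on it is part of the procedure's random seed.

Next, generate each unlabeled record as follows. Draw a candidate cell $x_i$ uniformly from $\mathcal C$. Then draw $\beta_i$ from the Bernoulli distribution with mean
$$\pi_{x_i}=|\mathcal C|\,q(x_i)\le6/J^2 .$$
The record is $x_i$ if $\beta_i=1$, and $\varnothing$ otherwise. Reveal all candidates to the procedure, and condition on them. Apart from a known constant, each answer is then $\sum_i\beta_ih_i$, with $h_i=f_i(x_i)-f_i(\varnothing)$.

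The *depth* of a cell is the first block in which its string differs from $\omega$. It is $T+1$ if there is no such block. A cell of depth $t\le T$ is compatible with no active class in a layer below $t$. It is compatible with at least one active class $k(x)$ in layer $t$, which we choose by a fixed rule using only the $t$th block. By (S.12), the coefficient of $\xi_{k(x),x}$ in $\pi_x$ is
$$\Delta_t=|\mathcal C|(\lambda_0+\lambda_t)\tau_t/m .$$

For each cell of depth $t\le T$, replace $\mu_k$ by $\lambda_0$ in (S.12) for all classes in layers above $t$. Given the other noise variables, this shifts a uniform distribution on an interval of length $\Delta_t$ by at most $3K|\mathcal C|\lambda_{t+1}/m$. The cost is at most $3K/J^2$ per cell, and at most $3/J$ in total.

In the resulting experiment, the indicators attached to different cells are independent given $(\omega,v)$. For $t\le T$, the law of the indicators of depth $t$ depends only on the first $t$ blocks of $\omega$.

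**Step 6: eliminating a round.** Say that a procedure has *type $t$*, for $0\le t\le T-1$, if:

- it knows the first $t$ blocks of $\omega$;
- it has $T-t$ rounds and queries only indicators of depth greater than $t$;
- its first group has order at most $2^{(t+1)B}$, and its later groups have order at most $2^B$.

The given procedure has type $0$. Put
$$\eta=(2TB/2^D)^{1/2}+6/J .$$
For $1\le t\le T-1$, we convert a procedure of type $t-1$ into one of type $t$, changing its output law by at most $\eta$ under each value of $v$.

Condition on its seed and on the first $t-1$ blocks of $\omega$. This fixes its first query $h$. Partition the cells of depth at least $t$ according to the $t$th block $y$ of their string. The $t$th block of $\omega$ is uniform over the $2^D$ values of $y$. The group that it selects consists exactly of the cells of depth greater than $t$.

Write the first answer as $Z+Z'$, where $Z$ comes from depth $t$ and $Z'$ from greater depths. The deeper cells have success probabilities at most
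$$\alpha=6K|\mathcal C|\lambda_{t+1}/m,$$
because $\lambda_0\le\lambda_{t+1}$. Also $|\mathcal C|\alpha/\Delta_t\le6/J$. Lemma 1, averaged over the $t$th block of $\omega$, therefore gives
$$\mathrm E\,\psi(Z')\le\eta.\tag{S.14}$$

The new procedure knows that block, and hence knows the law of the indicators of depth $t$. It acts as follows.

1. It draws $Z^*$ from the law of $Z$ and gives it to the old procedure as the first answer.
2. It takes the old procedure's second query and submits it together with $h$, in the product group, on the deeper indicators. In particular, it learns $Z'$.
3. It draws the indicators of depth $t$ from their conditional law given $Z=Z^*-Z'$. If this event has probability zero, it draws them arbitrarily.
4. It uses these simulated indicators to complete the second answer and all later answers.

Condition now on $\omega$, $v$ and the deeper indicators. The true and simulated first answers have laws at distance $\psi(Z')$. Given the first answer, the indicators of depth $t$ have the same conditional law in both experiments. The rest of the transcript is the same function of these variables. By (S.14), the output law changes by at most $\eta$.

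**Step 7: the last round.** After $T-1$ conversions, one round remains. Condition on the seed and the first $T-1$ blocks, and let $Z$ be the contribution from depth $T$. Given $\omega$, its law does not depend on $v$.

At depth $T+1$, passing from $v=0$ to $v=1$ raises each success probability by at most $3|\mathcal C|\lambda_{T+1}/m$. Couple the two sets of indicators monotonically. The two answers then have the forms
$$Z+Z_0\qquad\text{and}\qquad Z+Z_0+Z',$$
where, given $\omega$, $Z$ is independent of $(Z_0,Z')$. Given the noise variables, $Z'$ is a sum of independent Bernoulli contributions whose probabilities are the increments just bounded. By Lemma 1, the two answer laws are within $\mathrm E\,\psi(Z')\le\eta$ of each other, on average over $\omega$.

Combining Steps 5–7, the distance between the two original output laws is at most
$$2J^{-1/2}+6/J+2T\eta\le1/4 .$$

**Step 8: conclusion.** Suppose an interval has coverage at least $0.9$. Under the mixture with $v=0$, it meets the set of $v=0$ values of $\theta$ with probability at least $0.9$. It meets the set of $v=1$ values with probability at least $0.9-1/4$. Its length is therefore at least $G$ with probability greater than $1/2$. The same holds for some fixed $(\omega,\xi)$, and (S.13) proves (i).

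For an estimator, compare $\hat\theta$ with the midpoint of the gap between the two sets. This test errs with average probability at least $(1-1/4)/2>1/3$. An error implies $|\hat\theta-\theta|\ge G/2$. By (S.13), $G\ge\{\min(\Xi,\nu)V\}^{1/2}/5$ under every law in the construction. This proves (ii). ∎

### S.4. Proofs of Corollaries 1 and 2

**Corollary 1.** If $\nu=n^{a+o(1)}$ and $T$ is fixed, then $\Gamma_T(\nu)=n^{E_T+o(1)}$. The inequality $E_T<0$ holds exactly when some $j\le T$ satisfies
$$T+1>j+\frac{2\gamma-2+2^{1-j}}a .$$
For $j>T$, the reverse strict inequality always holds. Hence $E_T$ has the sign of $t^*-T$.

Part (i) follows from Theorem 1, because $A=n^{o(1)}$. For part (ii), take $D=\lceil\log_2(200T^3B)\rceil$ and $\nu=n^a/J^4$ in Theorem 2. Then $K=O(\log B)$, $J=n^{o(1)}$ and $\Xi=n^{E_T+o(1)}$. Since $\min(\Xi,\nu)\to\infty$, uniform efficiency is impossible. ∎

**Corollary 2.** Take
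$$T=\lfloor c\log n/\log\log n\rfloor,\qquad m=n^T,\qquad\nu=\sqrt n,$$
and choose $D$ as above. Then $D=O(\log\log n)$ and $\log J=O(T\log\log n)$. For a sufficiently small constant $c>0$, eventually $J\le n^{1/20}$.

For $T\ge5$, equation (4) gives
$$\Gamma_T(\nu)\ge n^{2T-2-(T+1)/2}\ge n^T .$$
Thus $\Xi\ge n^{T/2}$, and Theorem 2(ii) rules out uniform efficiency in $T$ rounds.

On the other hand, $A^6/\nu\to0$ and eventually $\bar\nu\ge n^{2/5}$. Taking $j=0$ in (4) gives $\Gamma_{6T}(\bar\nu)\le n^{-2T/5}$, so Theorem 1(ii) applies with $6T$ rounds. Since $K=O(\log n)=o(\log N)$, eventually $7K\log_2N\le B$. Finally, $\log N\asymp T\log n\asymp T^2\log\log N$. ∎
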